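\documentclass[11pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{note}{Note}[section]
\numberwithin{equation}{section}
\newcommand{\var}{\mathop{\rm var}}

\begin{document}

\begin{center}
{\LARGE\bf Minimax accuracy of unbiased estimates}\\[1ex]
{\LARGE\bf of any degree}\\[1ex]
{\LARGE\bf for finite and infinite populations}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vspace{1cm}
{\bf Abstract:}~~Let $T(F)$ be a polynomial of degree $k$ in the distribution $F$ of a population of size $N\leq\infty$, for example a linear combination of products of moments, scaled so that $|T|\leq 1$.
Let the units take $d\leq\infty$ possible values, and let $n$ of them be drawn without replacement.
The inversion principle of Withers and Nadarajah gives an unbiased estimate of $T(F)$.
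We find how accurate it is, and prove that in the worst case no estimate is essentially better.
Set $\delta=n^{-1}-N^{-1}$ and $r=k\{\delta\min(k,d)\}^{1/2}$.
For $n\leq N/2$ the minimax mean square error for the hardest such $T$ is of order $\min\{1,k^2\delta e^{\Theta(r)}\}$, with absolute constants.
It is attained by truncating the unbiased estimate to $[-1,1]$.
For $d\geq k$ and $N\geq k^2$ the same law holds at every sampling fraction, to within a factor $\log 2k$.

We then pass to general functionals on an arbitrary sample space.
Those that can be approximated to within $k^{-\alpha}$ by polynomials of degree $k$ have minimax mean square error of order $n^{-1}+(n\log^2n)^{-2\alpha/3}$.
A sequence of approximation errors guarantees estimation at the rate $n^{-1/2}$ if and only if it is $O(k^{-3/2}\log k)$.

\section{Introduction}

Suppose that $X_1,\ldots,X_n$ are drawn at random without replacement from a population $x_1,\ldots,x_N$ in a measurable space $\Omega$.
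Write $F_n$ for the sample distribution and $F=F_N$ for the population distribution.
We allow $N=\infty$, in which case $F$ is any distribution on $\Omega$ and the $X_i$ are independent.
The space $\Omega$ has $d$ points, $2\leq d\leq\infty$, and each point is measurable.
A {\it kernel of order $k$} is a bounded measurable function $h$ on $\Omega^k$, and
\[
T(F)=\int h\,dF^k
\]
is a {\it polynomial functional of degree $k$}. Lower degrees are included.
On a bounded interval, a product of $k$ noncentral moments is of this form, and so is a product of central moments or cumulants of weight $k$.
Set
\[
\|T\|_N=\sup\{|T(F)|: F \mbox{ the distribution of a population of size } N\}.
\]

Withers and Nadarajah (2014) showed that an unbiased estimate (UE) of such a product is obtained by interchanging $n$ and $N$ in the formula for $E\,T(F_n)$.
They gave the UEs up to weight 6 and left more general functionals for later work.
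To use high weights, or to reach general functionals through polynomials, one needs to know something that the algebra does not reveal.
How large must the sample be before the UE of a functional of degree $k$ is accurate?
Would a biased estimate do much better?

Section 2 answers both questions. Set
\begin{equation}
\delta=\frac1n-\frac1N,\qquad D=\min(k,d),\qquad r=k\sqrt{D\delta}.
\label{par}
\end{equation}
For $n\leq N/2$ the minimax mean square error $\rho$ of the hardest $T$ of degree $k$ with $\|T\|_N\leq1$ satisfies
\begin{equation}
c\min\left\{1,\ k^2\delta e^{cr}\right\}\leq\rho\leq C\min\left\{1,\ k^2\delta e^{Cr}\right\},
\label{law}
\end{equation}
where $c$ and $C$ are absolute constants. The upper bound is attained by the truncated UE.

The size of $\Omega$ stops mattering at $d=k$.
For $d\geq k$ and $N=\infty$ there are three regimes.
No estimate is accurate until $n$ is of order $k^3/\log^2k$.
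Between that size and $k^3$ the risk falls abruptly from order 1 to order $1/k$.
After that it is of order $k^2/n$, as for a population of zeros and ones.
The sample value $T(F_n)$ misses the fall: its error can still be of order 1 when $n$ is of order $k^3$.
We also treat samples that nearly exhaust the population, and find how many units may be left out.

Section 3 extends the results to functionals that are not polynomials.
Sections 4 and 5 prove the variance bounds, and Section 6 proves the lower bound.
Appendix A contains the polynomial inequalities that we use.

The usual bounds for the variance of a UE are in terms of its kernel: see Hoeffding (1948) and, for sharp versions, Nikoo, Zhang and Leung (2026).
They lose a factor exponential in $k$ here.
For example, $k^kp_1\cdots p_k$ is bounded by 1 for probability vectors $p$, while its symmetric kernel reaches $k^k/k!$.
Janson (2018) studies this gap between the norms of a polynomial and of its kernel.

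Unbiased estimation of an approximating polynomial is due to Ibragimov, Nemirovskii and Khasminskii (1986).
It gives sharp rates for sums of functions of one coordinate: see Lepski, Nemirovski and Spokoiny (1999), Cai and Low (2011), Jiao et al.\ (2015) and Wu and Yang (2016).
Wang (2026) shows that a sample of order $k$ is necessary and sufficient for the single functional $\sum p_i^k$.
For general smooth functionals in Gaussian models, Nemirovski (2000) and Koltchinskii and Zhilova (2021) obtain minimax rates which deteriorate with the dimension.

The exponent 3 is familiar from quantum query complexity, starting with Aaronson and Shi (2004).
The argument of Zhandry (2012) for small-range distributions shows in effect that $T(F_n)$ has bias $O(k^3/n)$.
Chailloux (2018) showed that $O(k^3)$ observations can replace $k$ quantum queries in a symmetric problem, and Huang, Li, Ye and Zheng (2026) reduce this to $O(k^2)$.
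These papers do not consider the variance of the UE.
Our lower bound borrows the second moment calculation for spiked Gaussian tensors from Montanari, Reichman and Zeitouni (2017) and Perry, Wein and Bandeira (2020).

Throughout, $c$ and $C$ denote positive absolute constants whose values may change from line to line, and $(n)_i=n(n-1)\cdots(n-i+1)$.

\section{The UE of a polynomial functional and its risk}

Here, we write the inversion principle for a general kernel and state the main results.
For a kernel $g$ of order $k$ and $y\in\Omega^m$ with $m\geq k$, set
\[
U_mg(y)=(m)_k^{-1}{\sum}'g(y_{i_1},\ldots,y_{i_k}),\qquad U_\infty g(F)=\int g\,dF^k,
\]
where ${\sum}'$ is over distinct indices.
These are unchanged if $g$ is symmetrised or is given dummy arguments.
For $k\leq n\leq m$, the mean of $U_ng$ over subsamples of $y$ of size $n$ is $U_mg(y)$. This is the inheritance on the average of Tukey (1950).
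So the supremum norm $\|U_mg\|$ does not increase with $m$ for $k\leq m\leq\infty$.

For symmetric $g$ the polarisation identity is
$k!\,g(y)=\sum_I(-1)^{k-|I|}|I|^k\,U_\infty g(F_I)$,
where $I$ runs over the nonempty subsets of $\{1,\ldots,k\}$ and $F_I$ is the distribution of $(y_i:i\in I)$. It gives
\begin{equation}
\sup|g|\leq 6^k\|U_\infty g\|.
\label{pol}
\end{equation}

Let $\pi$ be a partition of $\{1,\ldots,k\}$ into $q(\pi)$ blocks.
Obtain $h_\pi$ from $h$ by replacing each argument by the first argument in its block. Set
\[
h^{[m]}=m^{-k}\sum_\pi(m)_{q(\pi)}h_\pi,\qquad h^{[\infty]}=h.
\]
Sorting $k$-tuples of indices by their coincidences gives $T(F_m)=U_mh^{[m]}$.
So for $k\leq n\leq N$ we have $E\,T(F_n)=U_Nh^{[n]}$, and interchanging $n$ and $N$ gives
\[
\widetilde T=U_nh^{[N]},\qquad E\,\widetilde T=T(F_N).
\]
This is the inversion principle.
By (\ref{pol}), $\widetilde T$ is the only symmetric UE, as in Halmos (1946). In particular it is linear in $T$.

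\begin{theorem}\label{tvar}
Let $T$ be a polynomial functional of degree $k$. The following hold for every population.

(a) If $20k^2\leq n\leq N\leq\infty$ then
\[
\var\widetilde T\leq2k^2\delta\exp\left(40k\sqrt{D/n}\right)\|T\|_N^2.
\]

(b) If $N\geq k^2$ and $N/2<n<N$ then
\[
\var\widetilde T\leq Ck^2\delta\log(2k)\exp\left(C\sqrt{k^3\delta}\right)\|T\|_N^2.
\]
\end{theorem}

Let $T^*$ be $\widetilde T$ truncated to $[-1,1]$, with $T^*=0$ if $n<k$. Set
\[
\rho=\sup_T\inf_{\widehat T}\sup_FE\{\widehat T-T(F)\}^2,\qquad
\rho^*=\sup_T\sup_FE\{T^*-T(F)\}^2.
\]
Here $T$ runs over the functionals of degree $k$ with $\|T\|_N\leq1$, $F$ over the populations of size $N$, and $\widehat T$ over all estimates.
So $\widehat T$ may be biased and may be designed for the particular $T$.

\begin{theorem}\label{tmain}
Let $k\geq1$, $2\leq d\leq\infty$ and $1\leq n<N\leq\infty$, and define $\delta$, $D$, $r$ by (\ref{par}).

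(a) If $n\leq N/2$ then
\[
c\min\left\{1,k^2\delta e^{cr}\right\}\leq\rho\leq\rho^*\leq C\min\left\{1,k^2\delta e^{Cr}\right\}.
\]

(b) If $n>N/2$, $N\geq k^2$ and $d\geq k$ then
\[
c\min\left\{1,k^2\delta e^{cr}\right\}\leq\rho\leq\rho^*\leq C\min\left\{1,k^2\delta e^{Cr}\log 2k\right\}.
\]
\end{theorem}

\begin{example}
Take $N=\infty$ and $0<\varepsilon\leq c$.
Since $k^2\delta=r^2/D$, the largest $r$ for which $\rho\leq\varepsilon^2$ is of order $\min\{\varepsilon\sqrt D,\log(2+D\varepsilon^2)\}$.
So the sample size necessary and sufficient for root mean square error $\varepsilon$ is of order
\[
\frac{k^2}{\varepsilon^2}+\frac{k^2D}{\log^2(2+D\varepsilon^2)}.
\]
\end{example}

\begin{example}
Take $d\geq k$, $N\geq k^2$ and $k$ large.
Then $\rho^*\leq k^{-1/2}$ if $\delta\leq ck^{-3}\log^2k$, while $\rho\geq c$ if $\delta\geq Ck^{-3}\log^2k$.
So for $k^2\leq N\leq ck^3/\log^2k$, the number of units that may be left out of a census is of order $N^2k^{-3}\log^2k$.
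\end{example}

\begin{note}
For $\Omega=[-1,1]$ the worst case already occurs among linear combinations of products of at most $k$ noncentral moments.
The functionals in Section 6 are polynomials in $R$ class proportions $p_i$, bounded on the whole simplex.
Replace $p_i$ by $\int\ell_i\,dF$, where $\ell_1,\ldots,\ell_R$ are the Hermite--Fej\'er polynomials for the $R$ Chebyshev nodes.
These are nonnegative on $\Omega$ and sum to 1, and $\ell_i$ equals 1 at the $i$th node.
\end{note}

\begin{note}
The factor $\log 2k$ in Theorem \ref{tmain}(b) is not needed if $N\geq40k^3$, by Theorem \ref{tvar}(a), or if $r\geq\log\log 3k$.
We do not know whether it can always be removed.
We do not determine the best constant in the exponent, nor the order of $\rho$ when $n>N/2$ and either $N<k^2$ or $d<k$.
\end{note}

\section{More general functionals}

Here, we estimate an arbitrary bounded functional by the UE of a polynomial that approximates it.
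Take $d=\infty$ and $2\leq n\leq N/2$. The upper bounds also hold for finite $d$.
Given $\varepsilon_0\geq\varepsilon_1\geq\cdots>0$, let ${\cal A}$ be the class of functionals $T$ such that
\[
\inf\left\{\|T-P\|_N:P\mbox{ a polynomial functional of degree }k\right\}\leq\varepsilon_k
\quad\mbox{for all }k\geq0.
\]
Define $\rho_n({\cal A})$ in the same way as $\rho$, with $T$ running over ${\cal A}$.
No assumption is made about $F$.

\begin{theorem}\label{tgen}
(a) If $\varepsilon_k=(k+1)^{-\alpha}$ with $\alpha>0$, then $\rho_n({\cal A})$ is of order $n^{-1}+(n\log^2n)^{-2\alpha/3}$, with constants depending only on $\alpha$.

(b) For $N=\infty$, $\rho_n({\cal A})=O(n^{-1})$ if and only if $\varepsilon_k=O(k^{-3/2}\log k)$.

(c) If $N=\infty$ and $\varepsilon_k=o(k^{-3/2}\log k)$, then for each $T\in{\cal A}$ there are estimates $\widehat T_n$ and functions $I_F\in L^2(F)$ of mean zero such that
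\[
\sup_FE\Big\{\widehat T_n-T(F)-n^{-1}\sum_{i=1}^nI_F(X_i)\Big\}^2=o(n^{-1}).
\]
\end{theorem}

\noindent{\bf PROOF.}
We may take $n$ large.
Choose $P_j$ of degree $2^j$ within $2\varepsilon_{2^j}$ of $T$, and a constant $P_{-1}$ within $2\varepsilon_0$ of $T$.
Then $Q_j=P_j-P_{j-1}$ has norm at most $4e_j$, where $e_j=\varepsilon_{\lfloor2^{j-1}\rfloor}$.
Let $J$ be the largest integer with $20\sqrt{8^J/n}\leq(\log n)/12$, so that $2^J$ is of order $(n\log^2n)^{1/3}$.

Take $\widehat T_n=\widetilde P_J$. Its bias is at most $2\varepsilon_{2^J}$.
By Theorem \ref{tvar}(a), the standard deviations of $\widetilde Q_0,\ldots,\widetilde Q_J$ sum to at most
\begin{equation}
Cn^{-1/2}\sum_{8^j\leq n}2^je_j+Cn^{-1/12}(\log n)^{2/3}\varepsilon_{\lfloor n^{1/3}/2\rfloor},
\label{sd}
\end{equation}
where the second term comes from the $j$ with $8^j>n$.
In (a) the second term is of smaller order than $\varepsilon_{2^J}$.
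The first is $O(n^{-1/2})$ if $\alpha>1$ and $O(n^{-1/6-\alpha/3}\log n)$ if $\alpha\leq1$.
This gives the upper bound in (a).
If $\varepsilon_k=O(k^{-3/2}\log k)$, then $\sum2^je_j$ converges, the second term is $o(n^{-1/2})$, and the bias is $O(n^{-1/2})$.
This gives sufficiency in (b).

In (c) the bias is $o(n^{-1/2})$.
Let $I_{j,F}$ be the influence function of $Q_j$.
By Lemma \ref{lber} below, its norm in $L^2(F)$ is at most $2^{j+2}e_j$. So $I_F=\sum_jI_{j,F}$ converges uniformly in $F$.
For fixed $j$, Hoeffding's decomposition shows that $\widetilde Q_j-Q_j(F)-n^{-1}\sum_iI_{j,F}(X_i)$ has mean square $O(n^{-2})$ uniformly in $F$.
As in (\ref{sd}), the $j$ beyond a fixed $j_0$ contribute at most $Cn^{-1/2}\sum_{j>j_0}2^je_j+o(n^{-1/2})$ to the root mean square.
Letting $j_0\to\infty$ gives (c).

Finally, $\varepsilon_kP\in{\cal A}$ whenever $P$ has degree $k$ and $\|P\|_N\leq1$.
So by Theorem \ref{tmain}(a), $\rho_n({\cal A})\geq c\varepsilon_1^2/n$, and $\rho_n({\cal A})\geq c\varepsilon_k^2$ whenever $k^3\geq Cn\log^2n$.
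The first such $k$ gives the lower bound in (a).
Taking $n=\lfloor ck^3/\log^2k\rfloor$ gives necessity in (b). $\Box$

\section{Proof of the variance bound}

Here, we prove Theorem \ref{tvar}(a).
We first bound the UE itself. We then apply that bound to the derivative of the functional, which gains the factor $k^2\delta$.

\begin{lemma}\label{lrat}
Let $G(\theta)=A(\theta)/\prod_{j=1}^{k-1}(\theta+\alpha_j)$, where $A$ is a polynomial of degree less than $k$ and $0<\alpha_j\leq k$.
If $|G|\leq1$ on $(0,\infty)$, then $|G(-m)|\leq\exp(3\sqrt{k^3/m})$ for real $m\geq4k$.
\end{lemma}

\noindent{\bf PROOF.}
The function
\[
G(-w^2)\prod_j\frac{w-\sqrt{\alpha_j}}{w+\sqrt{\alpha_j}}=\pm A(-w^2)\prod_j\left(w+\sqrt{\alpha_j}\right)^{-2}
\]
is analytic and bounded for ${\rm Re}\,w\geq0$, and has modulus at most 1 on the imaginary axis.
So it has modulus at most 1 at $w=\sqrt m$.
Now use $(1+x)/(1-x)\leq e^{3x}$ for $0\leq x\leq1/2$. $\Box$

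\begin{lemma}\label{lsup}
If $g$ has order $k$ and $m\geq4k^2$, then $\|U_mg\|\leq\exp(5k\sqrt{D/m})\,\|U_\infty g\|$.
\end{lemma}

\noindent{\bf PROOF.}
Suppose $\|U_\infty g\|\leq1$ and fix $y\in\Omega^m$.
Give $y_1,\ldots,y_m$ random weights having the Dirichlet distribution with all parameters $\theta/m$.
Let $G(\theta)$ be the mean of $U_\infty g$ at this random distribution, so that $|G|\leq1$ on $(0,\infty)$.
With $x^{(a)}=x(x+1)\cdots(x+a-1)$,
\[
G(\theta)=\frac1{\theta^{(k)}}\sum_{i_1,\ldots,i_k}g(y_{i_1},\ldots,y_{i_k})\prod_{l=1}^m(\theta/m)^{(a_l)},
\]
where $a_l$ is the number of indices equal to $l$.
After cancelling $\theta$, this has the form in Lemma \ref{lrat}.
At $\theta=-m$ the terms with a repeated index vanish and $G(-m)=U_mg(y)$.
This proves the lemma when $D=k$.

Now let $\Omega=\{1,\ldots,d\}$ with $d<k$, and let $y$ take the value $l$ exactly $m_l$ times.
The form
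$Q(z)=\sum g(l_1,\ldots,l_k)z_{l_1}^2\cdots z_{l_k}^2$
satisfies $|Q|\leq1$ on the real unit sphere.
We claim that for real vectors $a$ and $b$,
\begin{equation}
|Q(a+ib)|\leq(\|a\|+\|b\|)^{2k}.
\label{lie}
\end{equation}
Take orthonormal coordinates $z_1,z_2$ on a real plane containing $a$ and $b$.
On its complexification write $Q=\sum_jc_j\xi^j\eta^{2k-j}$, where $\xi=z_1+iz_2$ and $\eta=z_1-iz_2$.
Then $|\sum c_jw^j|\leq1$ for $|w|=1$.
So $|Q|\leq\max(|\xi|,|\eta|)^{2k}$ by the maximum principle, and (\ref{lie}) follows.

Take independent $a_l\geq0$ and $b_l$, with $a_l^2$ standard gamma of shape $m_l+1/2$ and $b_l$ normal with mean 0 and variance $1/2$.
For small $t$,
\[
E\,e^{t(a_l+ib_l)^2}=(1+t)^{-1/2}E\,e^{a_l^2t/(1+t)}=(1+t)^{m_l}.
\]
So $E(a_l+ib_l)^{2j}=(m_l)_j$, and therefore $(m)_kU_mg(y)=E\,Q(a+ib)$.

Set $M=m+d/2$.
Each of $\|a\|$ and $\|b\|$ is distributed as the length of a vector of independent centred normals of variance $1/2$, and their means are at most $\sqrt M$ and $\sqrt{d/2}$.
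Such a length $Z$ satisfies $Ee^{\lambda(Z-EZ)}\leq e^{\lambda^2/4}$: see Theorem 5.5 of Boucheron, Lugosi and Massart (2013).
Using $x\leq e^{x-1}$ with $x=(\|a\|+\|b\|)/\sqrt M$, we get
\[
E(\|a\|+\|b\|)^{2k}\leq M^k\exp\left(k\sqrt{2d/M}+2k^2/M\right).
\]
Also $(m)_k\geq m^ke^{-k^2/m}$. So
\[
\log|U_mg(y)|\leq\frac{kd}{2m}+k\sqrt{\frac{2d}m}+\frac{3k^2}m\leq5k\sqrt{\frac dm}.\quad\Box
\]

\begin{lemma}\label{lber}
Let $g$ be symmetric of order $k$ with $\|U_\infty g\|\leq1$.
For any distribution $G$ and bounded $f$ with $\int f\,dG=0$,
\[
\Big|\int g\,d(fG)\,dG^{k-1}\Big|\leq\|f\|_{L^2(G)}.
\]
So the influence function of $U_\infty g$ at $G$ has norm at most $k$ in $L^2(G)$.
\end{lemma}

\noindent{\bf PROOF.}
Take $\int f^2dG=1$. Then $G_t=(\cos t+f\sin t)^2G$ is a distribution for every $t$.
So $U_\infty g(G_t)$ is a trigonometric polynomial of degree $2k$ bounded by 1.
Its derivative at 0 is $2k\int g\,d(fG)\,dG^{k-1}$. Apply (A1) of Appendix A. $\Box$

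\medskip
\noindent{\bf PROOF OF THEOREM \ref{tvar}(a).}
Take $\|T\|_N\leq1$ and let $g$ be $h^{[N]}$ symmetrised.
Then $\widetilde T=U_ng$ and $\|U_\infty g\|\leq\|U_Ng\|\leq1$.

First consider independent sampling from an arbitrary distribution $F$. Set
\[
g_j(x_1,\ldots,x_j)=\int g\,d(\delta_{x_1}-F)\cdots d(\delta_{x_j}-F)\,dF^{k-j},\qquad
b_j=(k)_j^2\int g_j^2\,dF^j,
\]
where $\delta_x$ is the point mass at $x$.
By Hoeffding (1948), $\var_FU_lg=\sum_{j=1}^kb_j/\{j!\,(l)_j\}$.
Now
\[
\frac1{(l)_j}-\frac1{(l+1)_j}=\frac j{l(l+1)(l-1)_{j-1}}.
\]
Summing over $n\leq l<N$ gives
\begin{equation}
{\var}_FU_ng-{\var}_FU_Ng\leq\delta\sum_{j=1}^k\frac{b_j}{(j-1)!\,(n-1)_{j-1}}.
\label{diff}
\end{equation}

Let $f$ be bounded with $\int f\,dF=0$.
For any distribution $H$, put $G=(F+H)/2=F+(H-F)/2$ and
\[
S_f(H)=\int g\,d(fF)\,dG^{k-1}=\sum_{j=1}^k\binom{k-1}{j-1}2^{1-j}\int g_j\,d(fF)\,dH^{j-1}.
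\]
Since $dF/dG\leq2$, Lemma \ref{lber} applied to $f\,dF/dG$ gives $|S_f(H)|\leq\sqrt2\,\|f\|_{L^2(F)}$.
Take $m=\lfloor(n-1)/4\rfloor$, so that $m\geq n/5\geq4k^2$.
The symmetric UE of $S_f$ from $y\in\Omega^m$ is $\int fV_y\,dF$, where
\[
V_y(x)=\sum_{j=1}^k\binom{k-1}{j-1}2^{1-j}\,U_m\{g_j(x,\cdot)\}(y).
\]
By Lemma \ref{lsup}, it has modulus at most $\sqrt2\Lambda\|f\|_{L^2(F)}$, where $\Lambda=\exp(5k\sqrt{5D/n})$.
This holds for every $y$ and every $f$.
Since $V_y$ is bounded and has mean zero, we may take $f=V_y$. So $\int V_y^2\,dF\leq2\Lambda^2$.

Average this over $y$ distributed as $F^m$. The terms of $V_y$ are then orthogonal, and multiplying by $k^2$ gives
\[
\sum_{j=1}^k\frac{b_j}{(j-1)!\,4^{j-1}(m)_{j-1}}\leq2k^2\Lambda^2.
\]
But $4^{j-1}(m)_{j-1}\leq(n-1)_{j-1}$. So (\ref{diff}) is at most $2k^2\delta\Lambda^2$.
This proves the result for $N=\infty$.

For finite $N$, let $v(x)=E(U_ng)^2-\{U_Ng(x)\}^2$ be the variance of $\widetilde T$ for the population $x\in\Omega^N$.
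Sorting pairs of $k$-tuples by their coincidences shows that $(U_lg)^2=U_lw_l$ for a kernel $w_l$ of order $2k$.
So $v=U_Nw$, where $w=w_n-w_N$.
Now $U_\infty w(F)$ is the mean of $v(x)$ for $x$ distributed as $F^N$, and this is the left side of (\ref{diff}).
So $\|U_\infty w\|\leq2k^2\delta\Lambda^2$.
Lemma \ref{lsup} for order $2k$ gives
\[
v(x)\leq2k^2\delta\Lambda^2\exp\left(10k\sqrt{2D/N}\right)\leq2k^2\delta\exp\left(40k\sqrt{D/n}\right).\quad\Box
\]

\section{Proof of the variance bound for large sampling fractions}

Here, we prove Theorem \ref{tvar}(b).
Passing through an infinite population costs $\exp(C\sqrt{k^3/n})$, which is too much when $\delta$ is far smaller than $1/n$.
So we need finite versions of Lemmas \ref{lsup} and \ref{lber}.
The first is related to the passage from collisions to element distinctness in Aaronson and Shi (2004), and uses a symmetrisation like that of Ambainis (2005).

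\begin{lemma}\label{lfin}
There is an absolute $C_0$ such that, if $g$ has order $k$, $N\geq C_0k^{3/2}$ and $N/2\leq n\leq N$, then
\[
\|U_ng\|\leq C\exp\left\{C\sqrt{k^3(N-n)}/N\right\}\|U_Ng\|.
\]
\end{lemma}

\noindent{\bf PROOF.}
Take $\|U_Ng\|\leq1$ and put $a=N-n$.
Since $\|U_ng\|$ is monotone in $n$, we may assume that $a$ exceeds a large absolute constant.
Fix $y\in\Omega^n$.
For positive integers $z_1,\ldots,z_k$, let $\bar g(z_1,\ldots,z_k)$ be the mean of $g(y_{\sigma(z_1)},\ldots,y_{\sigma(z_k)})$ over the one-to-one maps $\sigma$ from the set $\{z_1,\ldots,z_k\}$ to $\{1,\ldots,n\}$.
Then $U_N\bar g(1,\ldots,N)=U_ng(y)$, so it suffices to bound $B=\|U_N\bar g\|$.
If $z=(z_1,\ldots,z_N)$ has at most $n$ distinct entries, then $U_N\bar g(z)$ is a mean of values of $U_Ng$, and so has modulus at most 1.

Now fix any $z$.
Partition $\{1,\ldots,N\}$ by the Chinese restaurant process with parameter $\theta$.
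That is, $i+1$ starts a new block with probability $\theta/(\theta+i)$, and otherwise joins the block of a uniformly chosen predecessor.
Label the blocks by distinct indices drawn at random from $1,\ldots,N$.
Put $z^\theta_i=z_l$ if the block of $i$ has label $l$.
The partition is exchangeable, so by the Ewens formula
\[
G(\theta)=E\,U_N\bar g(z^\theta)=\sum_\pi\frac{\theta^{q(\pi)-1}\prod_{b\in\pi}(|b|-1)!}{(\theta+1)\cdots(\theta+k-1)}\,U_N\bar g_\pi(z),
\]
summed over partitions of $\{1,\ldots,k\}$. In particular $G(\infty)=U_N\bar g(z)$.

Let $0<\theta\leq\theta_0=N^2/(100a)$.
The number of elements that join an old block is a sum of independent indicators, with mean
\[
\sum_{i<N}\frac i{\theta+i}\geq0.8N\cdot\frac N{10\theta_0+N}\geq\frac{4a}3.
\]
Here we kept the terms with $i\geq N/10$ and used $a\leq N/2$.
By Chernoff's bound there are more than $n$ blocks with probability at most $e^{-a/24}$.
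So $|G(\theta)|\leq1+Be^{-a/24}$.

Substitute $\theta=\theta_0\theta'/(\theta_0+\theta')$.
As a function of $\theta'$, $G$ has the form in Lemma \ref{lrat} with $\alpha_j=j\theta_0/(\theta_0+j)$, and $\theta=\infty$ corresponds to $\theta'=-\theta_0$.
Since $\theta_0\geq N/50\geq4k$, we get
\[
B\leq\Lambda\left(1+Be^{-a/24}\right),\qquad\Lambda=\exp\left(30\sqrt{k^3a}/N\right).
\]
But $\Lambda\leq e^{30\sqrt a}\leq e^{a/24}/2$ for large $a$. So $B\leq2\Lambda$. $\Box$

\begin{lemma}\label{ljack}
Let $g$ be symmetric of order $k$ with $\|U_Mg\|\leq1$, where $M\geq\max(2,k^2/2)$.
For $y\in\Omega^{M+1}$, let $u_i$ be the value of $U_Mg$ when $y_i$ is deleted, and let $\bar u$ be the mean of the $u_i$. Then
\[
\sum_i(u_i-\bar u)^2\leq Ck^2M^{-1}\log M.
\]
\end{lemma}

\noindent{\bf PROOF.}
We may take $M$ large.
Let $I$ be a set of $s$ indices with $1\leq s\leq M/4$, and put $\kappa=k\sqrt{s/M}$.
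Let $\Delta$ be the mean of $u_i$ over $I$ minus its mean over the other indices.
We claim that
\begin{equation}
|\Delta|\leq C(\kappa+\log2s)/s,\qquad\mbox{and}\qquad|\Delta|\leq2k^2/M\ \mbox{ if }s=1.
\label{weak}
\end{equation}
The idea is that, as a function of only $s$ of its $M$ arguments, $U_Mg$ behaves like a polynomial of degree about $\kappa$.

Split $y$ into $y_I$ and its complement $z$, which has $M+1-s$ entries.
Let $g^{(j)}(x_1,\ldots,x_j)$ be the mean of $g$ when its last $k-j$ arguments are drawn without replacement from $z$.
For $0\leq t\leq M$ and $x\in\Omega^t$, set
\[
V(x)=\sum_j\binom kj\frac{(t)_j(M-t)_{k-j}}{(M)_k}\,U_tg^{(j)}(x),
\]
omitting terms with coefficient zero.
If $t\geq s-1$, then $V(x)$ is the mean of $U_Mg(x,z')$ over subsamples $z'$ of $z$ of size $M-t$. So $|V(x)|\leq1$.
If $t<s-1$, then the function $z'\mapsto U_Mg(x,z')$ on $\Omega^{M-t}$ is $U_{M-t}$ of a kernel of order $k$, and $V(x)$ is $U_{M+1-s}$ of the same kernel at $z$.
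So by Lemma \ref{lfin},
\begin{equation}
|V(x)|\leq C\exp\left\{C\sqrt{k^3(s-t)}/M\right\}\qquad\mbox{for }t\leq s.
\label{below}
\end{equation}
Hence $|V|\leq B$ for all $t$, where $B=Ce^{C\kappa}$. If $s=1$ we may take $B=1$.

Write $w^j(1-w)^{k-j}=\sum_{i\geq j}c_{ji}w^i$.
Then $(t)_j(M-t)_{k-j}/(M)_k=\sum_ic_{ji}(t)_i/(M)_i$, since both sides have the same mean for all $w$ when $t$ is binomial $(M,w)$. So
\begin{equation}
V(x)=\sum_{i=0}^k\frac{(t)_i}{(M)_i}\,U_tf_i(x),
\label{exp}
\end{equation}
where $f_i$ is a symmetric kernel of order $i$ that does not depend on $t$.
Let $t$ be binomial $(M,w)$ and let $x$ be an independent sample from any $F$.
Then $E\,V=\sum_iw^iU_\infty f_i(F)$, and this has modulus at most $B$ for $0\leq w\leq1$.
By (A2),
\[
\|U_\infty f_i\|\leq B(2k)^{2i}/(2i)!.
\]
If $s=1$ then $\Delta=-f_1(y_I)/M$, which gives the second part of (\ref{weak}).

For the first part we may take $s$ large, since $|\Delta|\leq2$.
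By (\ref{pol}), for $t\leq2s$ the $i$th term of (\ref{exp}) has modulus at most $B(7\kappa)^{2i}/(2i)!$.
Take $\ell=\lceil C(\kappa+\log2s)\rceil$ with $C$ large, and let $V'$ be the sum of the terms with $i\leq\ell$.
Then $|V-V'|\leq1/s$ for $t\leq2s$.
Also $\ell^2\leq Cs$, since $\kappa^2\leq2s$. Consider the polynomial
\[
v(t)=\sum_{i\leq\ell}\frac{(t)_i}{(M)_i}\,U_sf_i(y_I),
\]
where $f_i=0$ for $i>k$.
For integers $0\leq t\leq s$, it is the mean of $V'$ over subsamples of $y_I$ of size $t$.
So it satisfies (\ref{below}), and
\[
|v(s-1)-v(s)-\Delta|\leq2/s.
\]
For integers $s<t\leq2s$ we have $|V'|\leq2$ on $\Omega^t$.
Lemma \ref{lfin}, with $(\ell,s,t)$ in place of $(k,n,N)$, gives $|v(t)|\leq C\exp\{C\sqrt{\ell^3(t-s)}/s\}$.
Now $k^3/M^2\leq2\kappa/s$ and $\ell^3/s^2\leq C\ell/s$. So
\[
|v(t)|\leq C\exp\left(C\sqrt{\ell|t-s|/s}\right)\qquad\mbox{for }t=0,1,\ldots,2s.
\]
By Lemma \ref{lwin}, $|v(s-1)-v(s)|\leq C\ell/s$. This proves (\ref{weak}).

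The mean of $u_i-\bar u$ over $I$ has modulus at most $|\Delta|$.
Let $I$ index the $s$ largest $u_i$.
Then (\ref{weak}) shows that the $s$th largest value of $u_i-\bar u$ is at most
\[
C\left\{\frac k{\sqrt{sM}}+\min\left(\frac{k^2}M,\frac{\log M}s\right)\right\}.
\]
By monotonicity this also holds for $s>M/4$, with a larger $C$.
The same is true of $\bar u-u_i$. Now square and sum over $s$. $\Box$

\medskip
\noindent{\bf PROOF OF THEOREM \ref{tvar}(b).}
Take $g$ as in part (a), with $\|U_Ng\|\leq1$.
For bounded $N$ the result follows from (\ref{pol}), and for $N\geq40k^3$ from part (a).
So assume that $N$ is large and $N<40k^3$. Then $N\geq C_0k^{3/2}$ and $\log N\leq C\log2k$.

Draw the whole population in random order.
Then $U_Mg(X_1,\ldots,X_M)$, for $M=N,N-1,\ldots,n$, is a martingale.
Given the set of the first $M+1$ units, its next increment has variance $(M+1)^{-1}\sum_i(u_i-\bar u)^2$.
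Since $\|U_Mg\|\leq\|U_ng\|$, Lemma \ref{ljack} gives
\[
\var\widetilde T\leq Ck^2\log N\,\|U_ng\|^2\sum_{M=n}^{N-1}\frac1{M(M+1)}=Ck^2\delta\log N\,\|U_ng\|^2.
\]
Now use Lemma \ref{lfin} and $(N-n)/N^2\leq\delta$. $\Box$

\section{Proof of the minimax bounds}

The upper bounds in Theorem \ref{tmain} follow from Theorem \ref{tvar}, since truncation does not increase the error and $\rho^*\leq4$.
In (a) we use $1/n\leq2\delta$, which also gives $k^2\delta\geq1/40$ when $n<20k^2$.
Here, we prove the lower bound. We assume only that $n\leq N/2$ or $N\geq k^2$.

For $R\leq d$, split $\Omega$ into $R$ nonempty measurable classes and choose a point in each.
We use populations supported on these points, and functionals of the class proportions $p=(p_1,\ldots,p_R)$.
By sufficiency and convexity, an estimate may be taken to be a function of the vector $Y$ of sample counts.
Write $P_p$ for its distribution, and set $\tau^2=n^2\delta=n(1-n/N)$.

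\begin{lemma}\label{lenv}
Suppose $2\leq R\leq\tau^2$. There is an absolute constant $A$ such that
$\sum_y\sup_pP_p(y)\leq e^{AR}$,
where the supremum is over the populations with
\begin{equation}
\frac1{2R}\leq p_i\leq\frac2R\ \mbox{ for all }i,\qquad\sum_i(p_i-1/R)^2\leq15000\,\delta.
\label{near}
\end{equation}
\end{lemma}

\noindent{\bf PROOF.}
Put $\sigma=\tau/\sqrt R\geq1$.
The vector $Y$ is distributed as independent binomial $(Np_i,n/N)$ variables $Z_i$ conditioned to have sum $n$. If $N=\infty$, the $Z_i$ are Poisson with mean $np_i$.
Their sum has mode $n$ and variance $\tau^2$, so it equals $n$ with probability at least $c/\tau$.

The variance of $Z_i$ is $p_i\tau^2$, which lies in $[\sigma^2/2,2\sigma^2]$.
So $E\exp\{\pm(Z_i-np_i)/\sigma\}\leq C$.
The corresponding tilted distributions are binomial or Poisson with variance at least $c\sigma^2$, so their probabilities are at most $C/\sigma$.
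Hence $P(Z_i=j)\leq C\sigma^{-1}\exp(-|j-np_i|/\sigma)$.
By (\ref{near}), $\sum_i|np_i-n/R|\leq CR\sigma$. So
\[
P_p(y)\leq C^R\sigma^{1-R}\exp\Big(-\sum_i|y_i-n/R|/\sigma\Big).
\]
Sum this over the $R-1$ free coordinates of $y$. $\Box$

\begin{lemma}\label{lbin}
$\rho\geq c\min(1,k^2\delta)$.
\end{lemma}

\noindent{\bf PROOF.}
Take $R=2$, and let $l$ be the largest odd integer not exceeding $\min(k,\delta^{-1/2})$.
Then $T=\sin\{l\arcsin(2p_1-1)\}$ is a polynomial of degree $l$.
It suffices to show that $\rho\geq cl^2\delta$.

Fix an integer $J>2e^{2A}$, and suppose first that $\tau$ exceeds a large constant $\tau_0$.
Then $\delta\leq\tau^{-2}$ is small and $1/N\leq\sqrt\delta/\tau$.
On the interval $|2p_1-1|\leq\sqrt\delta$ we have $dT/dp_1\geq l/2$.
So this interval contains $J$ populations whose values of $T$ are at least $\eta=cl\sqrt\delta$ apart.
Suppose an estimate had mean square error at most $\eta^2/8$ for all of them.
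Then each of $J$ disjoint sets of values of $Y$ would have probability at least $1/2$ under one of these populations.
This contradicts Lemma \ref{lenv}.

If $\tau\leq\tau_0$, then $a=\min(n,N-n)\leq2\tau_0^2$.
It suffices to find two populations which give a common value of $Y$ with probability at least $c$, and whose functionals differ by at least $cl\sqrt\delta$.
If $n\leq N/2$, use the functional $p_1$, with $p_1=0$ and $p_1=\lfloor N/2\rfloor/N$, read as $1/2$ if $N=\infty$.
Both give $Y_1=0$ with probability at least $4^{-a}$.
If $n>N/2$, use $T$, with $Np_1=j$ and $Np_1=j+1$, where $j=\lfloor(N-1)/2\rfloor$.
Both give $Y_1=j$ with probability at least $4^{-a}/2$.
Since $l\leq\sqrt N$, their values of $T$ differ by at least $l/N\geq cl\sqrt\delta$. $\Box$

\medskip
\noindent{\bf PROOF OF THE LOWER BOUND IN THEOREM \ref{tmain}.}
By Lemma \ref{lbin}, we may assume that $k^2\delta<1$ and $r\geq r_0$, a large absolute constant.
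Then $N\geq k^2$ in all cases, because $\delta\geq1/N$ when $n\leq N/2$.
Also $D\geq r^2$. Set
\[
R=\lfloor D/100\rfloor,\qquad s=\lfloor\min(r,R^{1/4})\rfloor,\qquad m=\lfloor k/s\rfloor.
\]
Both $R$ and $s$ are as large as we please if $r_0$ is large.
We construct a functional that reproduces a given form of degree $s$ on a small sphere of populations. We then choose the form at random.

\medskip
{\it The functionals.}
Let $u=R^{-1/2}(1,\ldots,1)$, and let ${\cal S}$ be the unit sphere in its orthogonal complement $u^\perp$.
Write a unit vector in ${\mathbb R}^R$ as $\xi=u\cos\theta+v\sin\theta$, with $v\in{\cal S}$ and $0\leq\theta\leq\pi$.
Let $H$ be a homogeneous polynomial of degree $s$ on $u^\perp$, with supremum norm $\|H\|$ on ${\cal S}$.
With $\phi$ from Lemma \ref{lcut}, set
\[
\Phi(\xi)=H(v\sin\theta)\left(\frac{\sin m\theta}{\sin\theta}\right)^s\phi(\theta)=H(v)\sin^s(m\theta)\,\phi(\theta).
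\]
Since $v\sin\theta$ and $\cos\theta$ are linear in $\xi$, $\Phi$ is a polynomial in $\xi$ of degree at most $ms+100R\leq2k$.
Summing over all changes of sign removes each monomial with an odd exponent. So
\[
T_H(p)=\sum_{\pm}\Phi(\pm\sqrt{p_1},\ldots,\pm\sqrt{p_R})
\]
is a polynomial in $p$ of degree at most $k$.
By Lemma \ref{lcut}, on the whole simplex
\begin{equation}
|T_H(p)-\Phi(\sqrt p)|\leq\|H\|/R,\qquad|T_H(p)|\leq2\|H\|.
\label{fold}
\end{equation}

{\it The populations.}
Let $v_0$ be uniform on ${\cal S}$, and put $\theta_0=\pi/(2m)$ and $\xi_0=u\cos\theta_0+v_0\sin\theta_0$.
Note that $\theta_0\leq\pi s/k$ and $4s/k\leq R^{-3/4}/25$.
So the coordinates of $\xi_0$ exceed $R^{-1/2}/2$.
By a fixed measurable rule, round their squares to a vector $p$ of population proportions, changing each by at most $1/N$.
Write $\sqrt p=u\cos\theta+v\sin\theta$.
Then $\|\sqrt p-\xi_0\|\leq2R/N\leq1/(50k)$.
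Since $\sin\theta_0\geq1/m$, it follows that
\begin{equation}
|m\theta-\pi/2|\leq\frac1{30s},\qquad\theta\leq\frac{4s}k,\qquad\|v-v_0\|\leq\frac1{25s}.
\label{round}
\end{equation}
By this and Lemma \ref{lcut},
\begin{equation}
\Phi(\sqrt p)=\omega H(v)\qquad\mbox{with }1/2\leq\omega\leq1.
\label{omega}
\end{equation}
Also $|\sqrt{p_i}-R^{-1/2}|\leq\theta\leq R^{-1/2}/25$ and $\sum_i(p_i-1/R)^2\leq9\theta^2/R\leq144D\delta/R$.
So $p$ satisfies (\ref{near}).
Finally $1/n=\delta+1/N\leq2/k^2$, so $\tau^2\geq k^4\delta/4\geq r^2k/4\geq R$.
Thus Lemma \ref{lenv} applies.

\medskip
{\it The sample does not locate $v$.}
Draw $Y$ from $P_p$.
Let $v_0'$ be a conditionally independent copy of $v_0$ given $Y$, and let $v'$ correspond to it. Put $q=\langle v,v'\rangle$.
The standard bound for spherical caps states that, for a fixed unit vector $e$,
\[
P(|\langle v_0,e\rangle|\geq t)\leq(1-t^2)^{(R-2)/2}.
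\]
Let $1/s\leq\eta\leq1/4$.
By (\ref{round}), $|q|\geq1-\eta$ implies $|\langle v_0,v_0'\rangle|\geq1-2\eta$.
In the joint distribution of $(v_0,Y,v_0')$, replace $P_p(y)$ by its supremum over $p$ and integrate over $v_0$ first.
Lemma \ref{lenv} gives $P(|q|\geq1-\eta)\leq e^{AR}(4\eta)^{(R-2)/2}$.
So there is an absolute $\eta_0\in(0,1/4)$ such that
\begin{equation}
P(|q|\geq1-\eta)\leq\eta^{R/4}\qquad\mbox{for }1/s\leq\eta\leq\eta_0.
\label{over}
\end{equation}
Set
\[
\beta^2=\min\left(e^{\eta_0s},R\log s\right)/100.
\]
Split the range of $|q|$ at $1-\eta_0$ and $1-s^{-1/2}$. By (\ref{over}), for large $r_0$,
\begin{equation}
E\exp(\beta^2|q|^s)\leq e^{0.01}+\eta_0^{R/4}\exp\left(\frac{Re^{-\sqrt s}\log s}{100}\right)+s^{-R/8}s^{R/100}\leq1.04.
\label{second}
\end{equation}

{\it The random form.}
Let $W$ be a centred Gaussian form of degree $s$ on $u^\perp$ with $E\,W(x)W(x')=\langle x,x'\rangle^s$, independent of $(v_0,Y)$.
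Let ${\mathbb P}_+$, ${\mathbb P}_-$ and ${\mathbb P}_0$ be the distributions of $(H,Y)$ when
\[
H=W+\beta\langle v,\cdot\rangle^s,\qquad H=W-\beta\langle v,\cdot\rangle^s,\qquad H=W,
\]
respectively.
For fixed $v$, the first two forms have density $\exp\{\pm\beta H(v)-\beta^2/2\}$ with respect to the third.
So $d{\mathbb P}_\pm/d{\mathbb P}_0$ is the mean of this expression over the distribution of $v$ given $Y$.
Its second moment under ${\mathbb P}_0$ is $E\exp(\beta^2q^s)$.
By (\ref{second}), ${\mathbb P}_+$ and ${\mathbb P}_-$ are each within $0.1$ of ${\mathbb P}_0$ in total variation.
So the two error probabilities of any test between them, based on $(H,Y)$, sum to at least $0.8$.

Choose at most $(Cs)^R$ points of ${\cal S}$ such that every point of ${\cal S}$ is within angle $1/(2s)$ of one of them.
By (A1) on great circles, $\|W\|$ is at most twice the maximum of $|W|$ at these points.
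The normal tail bound then gives $\|W\|\leq4\sqrt{R\log s}$ with probability at least $0.99$.
Also $W(v)$ is standard normal and $\beta$ is large.
Put $M=5\sqrt{R\log s}$.
By (\ref{fold}) and (\ref{omega}), under the alternative $\pm$ we have with probability at least $0.98$
\begin{equation}
\|H\|\leq M,\qquad\pm T_H(p)\geq\beta/4-M/R\geq\beta/8.
\label{sign}
\end{equation}

{\it Conclusion.}
Let $\rho'>\rho$.
If $\|H\|\leq M$, then $T_H/(2M)$ has degree $k$ and is bounded by 1.
So it has an estimate $\widehat T_H(Y)$ whose maximum mean square error is less than $\rho'$.
This maximum is continuous in $H$ and in the finitely many values of the estimate.
So we can make $\widehat T_H$ measurable in $H$ by taking the first suitable member of a list of the rational valued estimates.

Test between ${\mathbb P}_+$ and ${\mathbb P}_-$ by the sign of $\widehat T_H(Y)$, deciding arbitrarily if $\|H\|>M$.
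Given $(H,v_0)$, $Y$ has distribution $P_p$.
So by (\ref{sign}) and Chebyshev's inequality, each error probability is at most $0.02+\rho'(16M/\beta)^2$. Hence
\[
\rho\geq c\beta^2/M^2\geq c\min\left\{1,\frac{e^{\eta_0s}}{R\log s}\right\}.
\]
If $s=\lfloor R^{1/4}\rfloor$, the right side is at least $c$.
Otherwise $s=\lfloor r\rfloor$, and it is at least $c\min\{1,r^2e^{cr}/D\}$.
Since $r^2/D=k^2\delta$, the proof is complete. $\Box$

\begin{note}
The same construction shows that the sample value $T(F_n)$ does not attain (\ref{law}).
Take $N=\infty$, $D$ large and $p_i=1/R$.
Form $T$ as above from $\Phi=K_k\phi$, with $K_k$ as in Appendix A.
Then $0\leq T\leq2$ and $T(p)\geq1$, while $T(\widehat p)\leq1/2$ if $\|\sqrt{\widehat p}-u\|\geq4/k$.
For the sample proportions $\widehat p$, put $Z=\sum|\widehat p_i-p_i|\leq2\|\sqrt{\widehat p}-u\|$.
If $n\geq R$, then $EZ\geq c\sqrt{R/n}$ and $EZ^2\leq R/n$.
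So by the Paley--Zygmund inequality, $T(F_n)$ has mean square error at least $c$ at $n=\lfloor ck^2D\rfloor$.
At this sample size the UE has variance $O(1/D)$.
\end{note}

\appendix
\refstepcounter{section}
\section*{Appendix A}

Here, we state three known inequalities and construct two localising polynomials.
For (A1) and (A2) see Borwein and Erd\'elyi (1995).

\medskip
\noindent(A1) (Bernstein.) A trigonometric polynomial of degree $m$ bounded by 1 has derivative bounded by $m$.
So an algebraic polynomial of degree $m$ bounded by 1 on $[-1,1]$ has derivative bounded by $2m$ on $[-1/2,1/2]$.

\noindent(A2) (V.~A.~Markov.) If $\sum_{i=0}^ka_iw^i$ is bounded by 1 on $[0,1]$, then $|a_i|$ is at most the modulus of the corresponding coefficient of the shifted Chebyshev polynomial of degree $k$.
So $|a_i|\leq(2k)^{2i}/(2i)!$.

\noindent(A3) (Coppersmith and Rivlin, 1992.) A polynomial of degree $m\leq L$ that is bounded by 1 at $0,1,\ldots,L$ is bounded by $C\exp(Cm^2/L)$ on $[0,L]$.

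\medskip
For a positive integer $L$, the Fej\'er kernel
\[
K_L(\theta)=\left\{\frac{\sin(L\theta/2)}{L\sin(\theta/2)}\right\}^2
\]
is a polynomial of degree $L-1$ in $\cos\theta$. It satisfies
\[
\max\left(0,1-L^2\theta^2/12\right)\leq K_L(\theta)\leq\min\left[1,\{L\sin(\theta/2)\}^{-2}\right].
\]

\begin{lemma}\label{lwin}
Let $v$ be a polynomial of degree at most $\ell$, where $1\leq\ell^2\leq Bs$.
Suppose that $|v(t)|\leq B\exp(B\sqrt{\ell|t-s|/s})$ for $t=0,1,\ldots,2s$.
Then $|v(s)-v(s-1)|\leq C_B\ell/s$, where $C_B$ depends only on $B$.
\end{lemma}

\noindent{\bf PROOF.}
We may take $s$ large in terms of $B$. Put $x=(t-s)/s=\sin(\theta/2)$ and
\[
w(x)=\prod_{2\leq2^j\leq\ell}K_{L_j}(\theta)^{b_j},\qquad L_j=\lceil2^{1-j}\ell\rceil,\qquad b_j=\lceil2^{(j+1)/2}B\rceil.
\]
This is a polynomial in $x$ of degree at most $C_B\ell$, with $w(0)=1$ and $0\leq w\leq1$ on $[-1,1]$.
If $j\geq1$ and $2^j\leq\ell|x|<2^{j+1}$, then $K_{L_j}\leq1/4$, so $w(x)\leq\exp(-B\sqrt{\ell|x|})$.
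Hence $|vw|\leq C_B$ at $t=0,\ldots,2s$.
By (A3), $|vw|\leq C_B$ on the whole interval.
By (A1), both $vw$ and $w$ change by at most $C_B\ell/s$ between $t=s-1$ and $t=s$.
Since $|v(s-1)|\leq C_B$, the result follows. $\Box$

\begin{lemma}\label{lcut}
For large $R$ there is a polynomial $\phi(\theta)$ in $\cos\theta$ of degree at most $100R$ with the following properties.
First,
\[
0\leq\phi\leq1,\qquad\phi(\theta)\geq1-CR(\log R)^2\theta^2.
\]
Second, for any probability vector $p$ of length $R$, $\sum\phi(\theta)\leq1/R$.
The sum is over the $2^R-1$ choices of signs with at least one minus, and $\theta$ is the angle between $(\pm\sqrt{p_1},\ldots,\pm\sqrt{p_R})$ and $u=R^{-1/2}(1,\ldots,1)$.
\end{lemma}

\noindent{\bf PROOF.}
Put $J=\lce\log_4R\rceil$ and
\[
\phi=\prod_{j=0}^JK_{2^{j+2}}^{a_j},\qquad a_j=\lceil4^{1-j}R(j+2)\rceil+J.
\]
Its degree is at most $\sum2^{j+2}a_j\leq96R+O(\sqrt R\log R)$.
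Also $1-\phi\leq\sum4^{j+2}a_j\theta^2/12\leq CR(\log R)^2\theta^2$.

Suppose the vector $\xi$ has $\nu\geq1$ minus signs.
Then $4\sin^2(\theta/2)=\|\xi-u\|^2\geq\nu/R$.
Choose $j\in\{0,\ldots,J\}$ with $4^{-j}\leq\nu/R<4^{1-j}$.
Then $K_{2^{j+2}}(\theta)\leq1/4$, so $\phi(\theta)\leq4^{-a_j}\leq4^{-\nu(j+2)}/R$.
The number of such choices of signs is $\binom R\nu\leq(eR/\nu)^\nu\leq4^{\nu(j+1)}$.
So the sum is at most $R^{-1}\sum_{\nu\geq1}4^{-\nu}$. $\Box$

\end{document}
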